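# HOW OFTEN TO SCALE: CONVERGENCE AND FAILURE OF INTERMITTENTLY SELF-SCALING VARIABLE METRIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Oren asked how often the scaling factor of a self-scaling variable metric algorithm should be applied. This paper treats the question for exact line search and strongly convex functions with Lipschitz gradient. For the algorithm Oren tested, in three or more variables, an eventually periodic schedule guarantees convergence if and only if it eventually scales always or never. For every algorithm in his class, convergence is guaranteed when only $o(\sqrt{k/\log k})$ of the first $k$ iterations are scaled. This order cannot be improved: in six or more variables, a schedule with $O(\sqrt{k/\log k})$ scalings can make the tested algorithm converge to a nonstationary point. If the count may be larger by any unbounded increasing factor, failure can occur on a $C^2$ function with nearly constant Hessian.

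## 1. Introduction

The self-scaling variable metric (SSVM) algorithms of Oren and Luenberger [12] multiply the inverse Hessian approximation by a factor $\gamma_i$ before updating it. Oren [11] gave computable factors and compared two strategies: scaling at every iteration, and scaling at the first one only. He observed in [11, §5] that occasional rescaling could follow the changes in the Hessian, and raised the question of how often it should be done. We show that a compromise between the two strategies can destroy convergence, even when each of them converges.

Algorithm 1 below is Algorithm 2 of [11] with constant parameters $\theta,\varphi\in[0,1]$ and with scaling confined to a set $S$ of iterations. We call $S$ the *schedule*.

**Algorithm 1.** A point $x_0\in E^n$ and a positive definite matrix $D_0$ are given. Write $g_i=\nabla f(x_i)$ and repeat the following for $i=0,1,\dots$ while $g_i\ne0$.

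*Step 1.* Let $x_{i+1}$ minimize $f$ on the ray from $x_i$ in the direction $-D_ig_i$. Put $p_i=x_{i+1}-x_i$, $q_i=g_{i+1}-g_i$ and $s_i=p_i'q_i$.

*Step 2.* If $i\notin S$, put $\gamma_i=1$. If $i\in S$, put
$$\gamma_i=(1-\varphi)\frac{s_i}{q_i'D_iq_i}+\varphi\frac{g_i'p_i}{g_i'D_iq_i}.\tag{1}$$

*Step 3.* With $v_i=(q_i'D_iq_i)^{1/2}(p_i/s_i-D_iq_i/q_i'D_iq_i)$, put
$$D_{i+1}=\gamma_i\Big[D_i-\frac{D_iq_iq_i'D_i}{q_i'D_iq_i}+\theta v_iv_i'\Big]+\frac{p_ip_i'}{s_i}.\tag{2}$$

The experiments in [11] use $\theta=\varphi=0$.

Let $\mathcal F$ be the class of strongly convex functions with Lipschitz gradient. For given $n,\theta,\varphi$, we call $S$ *safe* if the iterates reach or converge to the minimizer for all $f\in\mathcal F$, $x_0$ and $D_0$. Let $N(k)$ be the number of elements of $S$ below $k$. The main results are the following.

1. For $\theta=\varphi=0$ and $n\ge3$, an eventually periodic schedule is safe if and only if it or its complement is finite (Corollary 1). In particular, scaling at every second iteration is unsafe.
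2. For all $\theta,\varphi,n$, a schedule with $\liminf N(k)^2\log k/k=0$ is safe (Theorem 2).
3. For $\theta=\varphi=0$ and $n\ge6$, some schedule with $N(k)^2\log k/k$ bounded is unsafe (Theorem 4).

Much is known about the two extreme strategies. Powell [13] proved convergence of the DFP algorithm with exact line search on strongly convex $C^2$ functions, and Dixon's theorem [4] extends this to all $\theta$. These results cover initial scaling, which Shanno and Phua [14] recommended. Nocedal and Yuan [10] proved convergence when $\theta=\varphi=1$ and every iteration is scaled. Rules that select the scaled iterations adaptively were tested by Lukšan [9] and by Contreras and Tapia [3], and Al-Baali [1] proved convergence with restricted factors. We know of no earlier failure example or frequency threshold for intermittent use of (1).

Liu, Wang, Wen, Yuan and Zhang [8] recently made the unscaled DFP algorithm fail on a strongly convex function. Their example necessarily uses inexact line search, whereas all our searches are exact. Like them, we first prescribe a trajectory and then fit a function to it.

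## 2. A Normal Form for the Updating Formula

Let $\mu$ be the convexity modulus of $f$, $L$ the Lipschitz constant of its gradient, $\kappa=L/\mu$, $f_i=f(x_i)$ and $f^*=\min f$. Exact line search gives $g_{i+1}'p_i=0$ and $s_i=-g_i'p_i$. We use the standard inequalities
$$\mu|p_i|^2\le s_i\le L|p_i|^2,\qquad |q_i|^2\le Ls_i,\qquad f_i-f_{i+1}\ge\tfrac12\mu|p_i|^2,$$
$$2\mu(f_i-f^*)\le|g_i|^2\le2L(f_i-f^*).$$

It is convenient to divide out the accumulated scaling. Fix any $\Gamma_0>0$ and define $\Gamma_{i+1}=\gamma_i\Gamma_i$, $\bar D_i=D_i/\Gamma_i$ and
$$X_i=g_i'\bar D_ig_i,\qquad Y_i=g_{i+1}'\bar D_ig_{i+1},\qquad C_i=\bar D_i^{-1}-g_ig_i'/X_i .$$
The matrix $C_i$ is positive semidefinite, and its null space is spanned by $p_i$. We need only consider runs that do not terminate.

**PROPOSITION 1.** *For every $i$,*
$$C_{i+1}=C_i-\frac{g_{i+1}g_{i+1}'}{Y_i}+\Gamma_{i+1}\frac{q_iq_i'}{s_i},\tag{3}$$
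$$X_{i+1}=Y_i\frac{X_i+\theta Y_i}{X_i+Y_i}.\tag{4}$$
*For $i\in S$,*
$$\frac{\Gamma_{i+1}}{s_i}=\frac{1-\varphi}{X_i+Y_i}+\frac{\varphi}{X_i},\qquad \frac{\det\bar D_{i+1}}{\det\bar D_i}=\frac{X_i+\theta Y_i}{X_i+\varphi Y_i}.\tag{5}$$

PROOF. The statements are invariant under linear changes of variables. We may therefore take $\bar D_i=I$, $g_i=\sqrt{X_i}\,e_1$ and $g_{i+1}=\sqrt{Y_i}\,e_2$, so that $p_i/s_i=-e_1/\sqrt{X_i}$. Only the leading $2\times2$ block of $\bar D_i$ changes. Let $h=e_1/\sqrt{X_i}+e_2/\sqrt{Y_i}$, and let $Z$ be the right side of (4). By (2), the new block is
$$Zhh'+(s_i/\Gamma_{i+1})(p_i/s_i)(p_i/s_i)'.$$
The basis $(h,p_i/s_i)$ is dual to $(g_{i+1},q_i)$. Hence $X_{i+1}=Z$, and the inverse of the block is $g_{i+1}g_{i+1}'/Z+\Gamma_{i+1}q_iq_i'/s_i$. This gives (3). The first part of (5) restates (1). The second follows because the block has determinant $Zs_i/(\Gamma_{i+1}X_iY_i)$. ∎

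Now put $Y_{-1}=X_0$ and $B_i=C_i+g_ig_i'/Y_{i-1}$. Then $p_i$ is a positive multiple of $-B_i^{-1}g_i$, and
$$B_{i+1}=B_i-\frac{B_ip_ip_i'B_i}{p_i'B_ip_i}+\Gamma_{i+1}\frac{q_iq_i'}{s_i},\qquad q_i'B_i^{-1}q_i=Y_{i-1}+Y_i.\tag{6}$$
Thus any stretch of unscaled iterations is a run of the BFGS algorithm with Hessian approximations $B_i/\Gamma_i$. This is a form of Dixon's theorem [4].

## 3. Safe Schedules

We first record that scaling at every iteration is safe when $\theta=\varphi$. The proof adapts the trace argument of Powell [13]; for $\theta=\varphi=1$ see also [10].

**PROPOSITION 2.** *If $\theta=\varphi$, every schedule with finite complement is safe.*

PROOF. Let $S$ contain all $i\ge i_0$, and suppose a run does not converge to the minimizer. Then the gradients are bounded, $|g_i|\ge\beta>0$, and $\sum|q_i|^2<\infty$. By (4) and (5), for $i\ge i_0$ we have $1/X_{i+1}\le1/X_i+1/Y_i$ and $\Gamma_{i+1}/s_i\le1/X_i$. Summing the traces in (3) gives
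$$\operatorname{tr}C_{i+1}+\frac{\beta^2}{X_{i+1}}\le\operatorname{tr}C_{i_0}+\frac{\beta^2}{X_{i_0}}+\sum_{l=i_0}^i\frac{|q_l|^2}{X_l}.$$
By the discrete Gronwall inequality, $1/X_i$ and $\operatorname{tr}C_i$ are bounded. Hence $\bar D_i^{-1}$ is bounded. Its determinant is eventually constant by (5), so the condition number of $D_i$ is bounded. Each step then reduces $f_i-f^*$ by a fixed factor, a contradiction. ∎

A sparse schedule leaves long unscaled stretches, but each may begin with a very poor matrix. We need to know how soon the BFGS algorithm recovers. The linear rate of Jin, Jiang and Mokhtari [5] takes effect after a number of steps that can be proportional to the trace of the initial matrix. The next theorem reduces the delay to a logarithm, at the price of a slower rate.

**THEOREM 1.** *Apply the BFGS algorithm with exact line search to $f\in\mathcal F$, starting from $M^{-1}I\preceq B_0\preceq MI$ with $M\ge2$. There is a constant $c$, depending only on $n,\mu,L$, such that*
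$$f_t-f^*\le e^{-t/(32\kappa^2)}(f_0-f^*)\qquad\text{for all }t\ge c\log M.$$

PROOF. Dividing $f$ and $B_0$ by $\mu$, we may assume $\mu=1$ and $L=\kappa$. For $W\succeq0$, consider the gap between $f$ and its Moreau envelope,
$$\Phi(x,W)=\max_v\,[f(x)-f(x+v)-\tfrac12v'Wv].$$
It is nonincreasing in $W$ and at most $f(x)-f^*$. With $g=\nabla f(x)$,
$$\tfrac12g'(\kappa I+W)^{-1}g\le\Phi(x,W)\le\tfrac12g'(I+W)^{-1}g.\tag{7}$$

We also claim that, for $0\preceq W\preceq\hat W$,
$$\Phi(x,W)\det(I+W)\le\Phi(x,\hat W)\det(I+\hat W).\tag{8}$$
Indeed, let $r=\det(I+W)/\det(I+\hat W)$. The eigenvalues of $I+W$ relative to $I+\hat W$ are at most one and have product $r$. Hence $I+W\succeq r(I+\hat W)$. The function $\psi(v)=f(x+v)-f(x)-|v|^2/2$ is convex and vanishes at zero, so
$$-\psi(rv)-\tfrac12r^2v'(I+\hat W)v\ge r\,[-\psi(v)-\tfrac12v'(I+W)v].$$
Maximizing over $v$ proves (8).

Put $\tau=1/(32\kappa^3)$, $G_i=g_i'B_i^{-1}g_i$, $\alpha_i=s_i/G_i$ and $\Phi_i=\Phi(x_i,\tau C_i)$. Since $B_i=C_i+g_ig_i'/G_i$,
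$$\frac{\det(I+\tau B_i)}{\det(I+\tau C_i)}=1+u_i,\qquad u_i=\frac{\tau g_i'(I+\tau C_i)^{-1}g_i}{G_i}.$$
By (8), $\Phi_i\le(1+u_i)\Phi(x_i,\tau B_i)$. By (7), $\Phi_i\le u_iG_i/(2\tau)$, while $f_i-f_{i+1}\ge\alpha_iG_i/(2\kappa)$.

Because $C_ip_i=0$, the envelope with matrix $\tau C_i$ has the same value at $x_i$ and $x_{i+1}$. As $B_{i+1}\succeq C_i$, we obtain
$$\Phi(x_{i+1},\tau B_{i+1})\le\Phi_i-(f_i-f_{i+1})\le\Phi_i\exp\Big(-\frac{\tau\alpha_i}{\kappa u_i}\Big).$$
With $U=\prod_{i<t}(1+u_i)$, it follows that
$$\Phi(x_t,\tau B_t)\le(f_0-f^*)\,U\exp\Big(-\frac\tau\kappa\sum_{i<t}\frac{\alpha_i}{u_i}\Big).\tag{9}$$

From $B_{i+1}=C_i+q_iq_i'/s_i$ we get $\det(I+\tau B_{i+1})\le(1+\tau\kappa)\det(I+\tau C_i)$ and $\|B_t\|\le M+\kappa t$. Also $\det B_{i+1}=\det B_i/\alpha_i$. For $t\ge c\log M$ with $c$ large, these facts give
$$U\le(1+M)^ne^{\tau\kappa t}\le e^{2\tau\kappa t},\qquad \prod_{i<t}\alpha_i\ge[M(M+\kappa t)]^{-n}\ge2^{-t}.$$
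The geometric mean is superadditive, so that of the $u_i$ is at most $U^{1/t}-1\le4\tau\kappa$. The inequality of arithmetic and geometric means now gives $\sum_{i<t}\alpha_i/u_i\ge t/(8\tau\kappa)$.

The right side of (9) is thus at most $(f_0-f^*)e^{-t/(16\kappa^2)}$. By (7), the left side is at least $(f_t-f^*)/(\kappa+M+\kappa t)$. Increasing $c$ completes the proof. ∎

It remains to bound the damage done by one scaling.

**THEOREM 2.** *For all $\theta,\varphi\in[0,1]$ and all $n$, a schedule is safe if*
$$\liminf_{k\to\infty}N(k)^2\log k/k=0.\tag{10}$$

PROOF. Take $\Gamma_0=1$, $a_i=\min_{l\le i}\Gamma_l$ and $b_i=\max_{l\le i}\Gamma_l$. Here $c$ denotes constants that depend on $f,x_0,D_0$ only. By (3) and (6),
$$\|B_i\|+\sum_{l<i}|g_{l+1}|^2/Y_l\le c(i+1)b_i.\tag{11}$$

To bound the inverse, let $A_i(y)=\min_t\,(y+tg_i)'B_i^{-1}(y+tg_i)$ and $V_i=I-q_ip_i'/s_i$. Since $p_i'V_i=0$, the inverse form of (6) reads
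$$y'B_{i+1}^{-1}y=A_i(V_iy)+(p_i'y)^2/(\Gamma_{i+1}s_i).$$
For $t=p_i'y/s_i$ we have $V_i(y+tg_{i+1})=y+tg_i$. Therefore $A_{i+1}(y)\le A_i(y)+|y|^2/(\mu\Gamma_{i+1})$. Since $\|V_i\|\le1+\kappa$, we conclude that
$$\|B_i^{-1}\|\le c(i+1)/a_i.\tag{12}$$

Let $i\in S$. By (4), $X_i\le Y_{i-1}$. So (5), (6) and (12) give
$$\Gamma_{i+1}\ge\frac{s_i}{q_i'B_i^{-1}q_i}\ge\frac{a_i}{c(i+1)}.$$
In the other direction, $s_i\le|g_i|^2/\mu$, and $|g_i|^2\le\kappa|g_l|^2$ for $l\le i$. So (4), (5) and (11) give
$$\Gamma_{i+1}\le\frac{s_i}{X_i}\le\frac{|g_i|^2}{\mu}\Big(\frac1{X_0}+\sum_{l<i}\frac1{Y_l}\Big)\le c(i+1)b_i.$$

Consequently $b_k/a_k\le(ck)^{2N(k)}$. For $i<k$, the eigenvalues of $B_i/\Gamma_i$ therefore lie in $[1/M,M]$ with $M=(ck)^{2N(k)+1}$. The first $k$ iterations contain an unscaled stretch of length $t\ge(k-N(k))/(N(k)+1)$. By (10), $t/\log M\to\infty$ along a subsequence. Theorem 1 and the monotonicity of $f_i$ give $f_i\to f^*$. ∎

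The proof treats each run separately, so it also covers adaptively chosen schedules that satisfy (10).

## 4. A Class of Prescribed Trajectories

In this section we build runs of Algorithm 1 before any function is given. Start with $x_0=0$, positive numbers $\Gamma_0,X_0$, a positive semidefinite $C_0$ of rank $n-1$, and $g_0$ outside the range of $C_0$. These determine $D_0=\Gamma_0(C_0+g_0g_0'/X_0)^{-1}$.

At step $i$ we choose a nonzero $g_{i+1}$ in the range of $C_i$ and a *multiplier* $m_i>0$. We write $\sigma_i=|q_i|$ and determine $p_i$ by
$$C_ip_i=0,\qquad s_i=-g_i'p_i=m_i\sigma_i^2.\tag{13}$$
Then $p_i$ is a positive multiple of $-D_ig_i$, and $g_{i+1}'p_i=0$. Proposition 1 used nothing else, so it remains valid. If some $f\in\mathcal F$ satisfies $\nabla f(x_i)=g_i$ for all $i$, then Algorithm 1 applied to $f$ generates exactly these points.

The next proposition describes the basic step.

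**PROPOSITION 3.** *Suppose that*
$$g_i=c+z,\qquad C_i=\omega cc'+\lambda uu'+R,$$
*where $\omega,\lambda>0$, $|u|=1$, and $R\succeq0$ has rank $n-3$. Choose $g_{i+1}=c+y$, with $y$ a nonzero multiple of $u$, and put $\eta=\lambda/(\omega|y|^2)$. Then*
$$Y_i=1/\omega+|y|^2/\lambda=(1+\eta)|y|^2/\lambda.\tag{14}$$
*Moreover, $g_{i+1}$ and $C_{i+1}$ have the same form, with the same $R$ and with*
$$c_+=c-\eta y,\quad z_+=(1+\eta)y,\quad\omega_+=\frac{\omega}{1+\eta},\quad u_+=\frac{y-z}{|y-z|},\quad\lambda_+=\frac{\Gamma_{i+1}}{m_i}.\tag{15}$$

PROOF. Suppose $C_i=\sum\omega_lc_lc_l'$ with $n-1$ independent vectors $c_l$, and $g_{i+1}=\sum t_lc_l$. The matrix $\bar D_i^{-1}$ is diagonal in the basis formed by $g_i$ and the $c_l$, so $Y_i=\sum t_l^2/\omega_l$. This gives (14). Expanding both sides verifies
$$\omega cc'+\lambda uu'=\omega_+c_+c_+'+(c+y)(c+y)'/Y_i.\tag{16}$$
Now apply (3) with $q_i=y-z$. ∎

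We call $c$ the *carrier*, $\omega$ its *weight*, $z$ the *remainder*, $\lambda$ the *level* of $u$, $y$ the *target* and $\eta$ the *leak*. In our examples the remainder tends to zero and the leaks have a small sum. The gradients then tend to a nonzero vector near the original carrier.

**DEFINITION 1 (LOOP).** For small $\epsilon>0$, put $\epsilon_*=\epsilon^4/(1-\epsilon^2)$ and
$$w_0=(1,0),\quad w_1=(0,\epsilon),\quad w_2=(-\epsilon^2,\epsilon^3),\quad w_3=(\epsilon_*,\epsilon^3),\quad w_4=(\epsilon_*,0).$$
Let $T$ be the linear map with $Tw_0=z$ and $Tw_1=\epsilon|z|u$. A *loop along $u$ with parameter $\epsilon$* consists of four steps of Proposition 3. At step $l=0,1,2,3$ we take the target $Tw_{l+1}$, and afterwards multiply $T$ by $1+\eta$.

These targets are admissible because $w_{l+2}$ is parallel to $w_{l+1}-w_l$ for $l=0,1,2$. This is the familiar relation between successive gradients in two variables; see [6] and [7, Lemma 2.3].

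Since $w_4-w_3$ is parallel to $w_1$, a loop restores $u$ up to a sign, which we ignore. It multiplies $z$ by $\epsilon_*\prod(1+\eta)$. It leaves $u$ at level $\Gamma_{i+1}/m_i$, where $i$ is its last step. The differences $w_{l+1}-w_l$ have lengths $\epsilon^l(1+O(\epsilon^2))$, and their directions alternate between the two axes up to an angle $2\epsilon$.

## 5. Periodic Scaling

A very short step at a scaled iteration shrinks the whole matrix $D_i$. The unscaled iterations that follow repair it only in the directions they explore. If this happens often enough, an unexplored direction is lost.

**THEOREM 3.** *Let $n\ge3$, and suppose that one of the following holds.*

(a) *$\varphi=0$, and the indices $i$ with $i\in S$ and $i+1\notin S$ have positive lower density.*

(b) *$\theta>0$, and the indices $i$ with $i\in S$ and $i+1,i+2\notin S$ have positive lower density.*

*Then for some $f\in\mathcal F$, $x_0$ and $D_0$, Algorithm 1 converges to a nonstationary point.*

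PROOF. It suffices to take $n=3$. Further variables can be added through a separate quadratic term, started at its minimum, with $D_0$ block diagonal.

*The trajectory.* Start with $c=e_3$, $\omega=1$, $z=e_1$, $u=e_2$, level $\lambda_{-1}=\Gamma_0$, and $X_0=1/\Gamma_0$. Repeat loops along $e_2$ with $\epsilon=10^{-4}$. Every $g_i$ then has third coordinate one.

Call $i$ a *switch* if $i\in S$ and $i+1\notin S$. Put $m_i=\delta<1$ at a switch, $m_i=100$ immediately after one, and $m_i=1$ otherwise, with $m_{-1}=1$. The numbers $\delta$ and $\Gamma_0$ are chosen below. Let $y_i$ and $\eta_i$ be the target and leak of step $i$, and let $\lambda_i=\Gamma_{i+1}/m_i$.

We show by induction that the leaks sum to at most $1/100$. Suppose this holds for the leaks before step $i$. Then $\omega\ge1/2$ and $|c-e_3|\le1/100$. For all steps $l\le i$, Definition 1 gives
$$\epsilon/2\le\sigma_l/\sigma_{l-1}\le2\epsilon\ \ (l\ge1),\qquad|y_l|\ge\epsilon\sigma_l/2,\qquad|p_l|\le2m_l\sigma_l.\tag{17}$$
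The last bound follows from (13), because $q_l$ is at distance at least $\sigma_l/2$ from the range of $C_l$. As $\sigma_0\ge1$, we have
$$\eta_i\le2(2/\epsilon)^{2i+2}\lambda_{i-1}.\tag{18}$$

For $l\notin S$ we have $m_l\ge1$, so $\lambda_l\le m_{l-1}\lambda_{l-1}$. For $l\in S$ in case (a), (5) and (14) give
$$\lambda_l\le\sigma_l^2/Y_l\le4\epsilon^{-2}\lambda_{l-1}.$$
For $l\in S$ in case (b), we use (4) as well and get
$$\lambda_l\le\sigma_l^2/X_l\le\sigma_l^2/(\theta Y_{l-1})\le(16/\theta)\lambda_{l-2}.$$
For $l=0$ this is replaced by $\lambda_0\le\sigma_0^2/X_0\le2\lambda_{-1}$.

Follow these inequalities backwards from $\lambda_{i-1}$. In case (a), every switch passed contributes a factor $\delta$. In case (b), the chain cannot jump over two consecutive unscaled indices. Once it enters an unscaled stretch, it proceeds to the first index of the stretch and again collects $\delta$. In both cases,
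$$\lambda_{i-1}\le\Gamma_0K^i\delta^{\nu i-\nu_0},$$
where $K$, $\nu>0$ and $\nu_0$ do not depend on $\delta$ or $\Gamma_0$. Choose $\delta$ with $(2/\epsilon)^2K\delta^\nu\le1/2$, and then choose $\Gamma_0$ small. The bounds (18) now sum to at most $1/100$, which completes the induction.

*The function.* Prescribe $f_0=0$ and $f_{i+1}=f_i-s_i/2$. For $a\ne b$, put
$$E_{ab}=f_b-f_a-g_a'(x_b-x_a),$$
and let $J$ be the set of steps between $x_a$ and $x_b$. Using $g_{l+1}'p_l=0$, we find
$$E_{ab}=\tfrac12\sum_{l\in J}s_l+\sum q_i'p_l.$$
The last sum runs over $i<l$ in $J$ if $a<b$, and over $i>l$ in $J$ if $a>b$.

By (17), $\sum_{i>l}|q_i'p_l|\le8\epsilon s_l$. If $i$ is not a switch, then $\sum_{l>i}|q_i'p_l|\le800\epsilon s_i$. If $i$ is a switch, we use $q_i'p_{i+1}=0$, $m_{i+1}=100$ and $m_{i+2}\le1$ to obtain
$$\sum_{l>i}|q_i'p_l|\le2(1+400\epsilon)\sigma_i\sigma_{i+2}\le9\sigma_{i+1}^2=0.09\,s_{i+1}.$$
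These last terms occur only when $i+1\in J$. Hence $E_{ab}\ge\frac14\sum_Js_l\ge\frac14\delta\sigma_{\min J}^2$.

By (17), both $|x_a-x_b|$ and $|g_a-g_b|$ are at most $400\sigma_{\min J}$. So for some $\mu\in(0,1)$ and all $a\ne b$,
$$E_{ab}\ge\mu\,(|x_a-x_b|^2+|g_a-g_b|^2).\tag{19}$$
The points are distinct, since $(g_a-g_b)'(x_a-x_b)=E_{ab}+E_{ba}>0$.

We now use the theorem of Azagra and Mudarra [2]: values and gradients prescribed on any subset of $E^n$ extend to a convex function with Lipschitz gradient, provided $E_{ab}\ge|g_a-g_b|^2/(2M)$ for all pairs and some $M$. By (19), this condition holds with $M=2/\mu$ after the values and gradients of $\mu|x|^2/2$ are subtracted from our data. Extending, and adding this quadratic back, gives the required $f\in\mathcal F$.

The points $x_i$ converge by (17), and the gradient at their limit has third coordinate one. ∎

**COROLLARY 1.** *Let $\theta=\varphi=0$ and $n\ge3$. An eventually periodic schedule is safe if and only if it or its complement is finite.*

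PROOF. Combine Proposition 2, Theorem 2 and Theorem 3(a). ∎

Part (b) shows that the algorithm of [10] also becomes unsafe when it scales only every $m$th iteration, for any $m\ge3$. Three variables are necessary. For $n=2$ the direction is fixed by $q_i'p_{i+1}=0$, so scaling does not affect the iterates.

Assuming $f\in C^\infty$ does not restore a uniform iteration bound. Given $k$, mollify the function above, and restore its gradients at $x_0,\dots,x_k$ by linear terms multiplied by fixed cutoff functions. These corrections tend to zero in $C^2$ with the mollification radius. We obtain a $C^\infty$ function, with constants $\mu/2$ and $2L$, on which the same initial data give $|g_i|\ge1$ for all $i\le k$.

## 6. Sparse Scaling

We now show that the order in Theorem 2 is exact.

**THEOREM 4.** *Let $\theta=\varphi=0$ and $n\ge6$.*

(a) *There is a schedule with $N(k)=O(\sqrt{k/\log k})$ under which Algorithm 1 converges to a nonstationary point, for some $f\in\mathcal F$, $x_0$ and $D_0$.*

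(b) *Let $h(k)\to\infty$ and $0<\xi<1$. There is a schedule with $N(k)\le h(k)\sqrt{k/\log k}$ for all large $k$ under which the same failure occurs for some $f\in C^2$ with $(1-\xi)I\preceq\nabla^2f\preceq(1+\xi)I$.*

The trajectory consists of cycles with two scalings each. Cycle $j$ spends about $j\log j$ unscaled steps making almost no progress. Meanwhile these steps lower one level by a power of $j$. The accumulated reduction, which is a power of $j!$, permits the next delay.

We take $n=6$ and $V=\operatorname{span}(e_4,e_5)$. All constants implied by $O$ and $\asymp$ are absolute, and $\bar\epsilon$ is sufficiently small. The cycles are numbered $j=j_0,j_0+1,\dots$. They use a nonincreasing sequence $\epsilon_j$ and integers $P_j$ with
$$j^{-1/1000}\le\epsilon_j\le\bar\epsilon,\qquad P_j=\Big\lfloor\frac{j\log j}{200\log(1/\epsilon_j)}\Big\rfloor.\tag{20}$$
Thus $j_0$ is large and $4j\le P_j\le j\log j$. Within cycle $j$ we write $\epsilon=\epsilon_j$.

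A cycle has four *outer* loops, each with parameter $\epsilon$. Between them the state has the form
$$g=c+|z|u_1,\qquad C=\omega cc'+\lambda_2u_2u_2'+\lambda_3u_3u_3'+K.$$
Here $K$ has range $V$, the $u_l$ are unit vectors with sixth coordinate zero, and $c$ has sixth coordinate one. Initially $u_l=e_l$, $z=e_1$, $c=e_6$ and $\omega=X_0=1$.

Let $K^{-1}$ denote the inverse of $K$ on $V$. For a unit vector $v\in V$, the matrix $K-vv'/(v'K^{-1}v)$ is positive semidefinite, has rank one, and annihilates $K^{-1}v$. We may therefore run a loop along any such $v$, starting at level $1/(v'K^{-1}v)$. The next proposition uses such loops to lower a level without scaling.

**PROPOSITION 4.** *Suppose $K=\Gamma I$ on $V$, where $\Gamma$ is the current value of $\Gamma_i$. Then $2P$ unscaled loops along suitable $v\in V$, with multipliers $1$ or $1+\epsilon$, give $K$ the eigenvalues $\Gamma$ and $\Gamma/\rho$, where $\rho\ge1+P\epsilon^3/2$. At the start of each loop, $K\preceq\Gamma I$, and the angle between $v$ and $K^{-1}v$ is at most $\epsilon$.*

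PROOF. Put $A=\Gamma K^{-1}$ and $a=v'Av$. A loop along $v$ with multipliers $1,1,1,m$ changes the level of $v$ from $\Gamma/a$ to $\Gamma/m$, whatever its parameter. By the Sherman–Morrison formula, it replaces $A$ by
$$A+(m-a)Avv'A/a^2.$$

Suppose $A$ has eigenvalues $1\le\rho$, with orthonormal eigenvectors $v_1,v_2$. First take $v$ parallel to $v_1+(\epsilon/\rho)v_2$, and $m=1+\epsilon$. Then $Av$ is parallel to $v_1+\epsilon v_2$, and $1\le a\le1+\epsilon^2$. The matrix $A$ increases, and $v_2'Av_2$ grows by at least
$$(\epsilon-\epsilon^2)\epsilon^2/(1+\epsilon^2)^3\ge\epsilon^3/2.$$
Next take for $v$ an eigenvector of the smaller eigenvalue, and $m=1$. This resets that eigenvalue to one and keeps the larger. Repeat the pair of loops $P$ times. ∎

These loops must not shrink the remainder of the outer loops. We therefore insert them inside a single outer step.

**DEFINITION 2 (PAUSE).** Consider an outer loop along $u\in\{u_2,u_3\}$. Let $y,\eta,c_+,\omega_+,Y$ be the quantities of Proposition 3 for its first step. A *pause* replaces that step by the following.

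1. Rewrite $C$ by (16). Take $\hat c=c+y$ as carrier, with weight $\hat\omega=1/Y$, and take $z-y$ as remainder. The term $\omega_+c_+c_+'$ becomes part of $R$.
2. Run *inner* loops with parameter $\epsilon^2$ along vectors of $V$. Let $\Delta$ be the resulting change in $\hat c$.
3. Take an *exit step*, in which the new gradient is the current $\hat c$.

At the exit step, $Y_i=1/\hat\omega$ and $q_i$ is parallel to $y-z$. By (3), the term $\hat\omega\hat c\hat c'$ is replaced by a term of level $\Gamma_{i+1}/m_i$ along $y-z$. The gradient is now $c_++(1+\eta)y+\Delta$. We may thus perform the last three steps of the outer loop, with carrier $c_+$ and with
$$Tw_0=(1+\eta)z+\Delta,\qquad Tw_1=(1+\eta)y+\Delta.$$
The directions of these two vectors become the new $u_1$ and $u$. All inner targets are shorter than $y$, so $u_1$ and $u$ move by at most a constant times the sum of the inner leaks. We count the $\eta$ of Definition 2 as an outer leak.

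At the start of cycle $j$, the level of $u_2$ is $\Lambda_j$. Both $\Gamma$ and the level of $u_3$ equal $\ell_j$. The matrix $K$ has eigenvalues $\ell_j$ and $\ell_j/\rho_j$, with eigenvectors $v_1$ and $v_2$. We require
$$\rho_j\ge j\epsilon_j^3/2,\qquad\Lambda_j\le4^{-j}|z|^2,\qquad\ell_j\le j^{-j/2}\Lambda_j,\tag{21}$$
and we choose the initial data so that equality holds for $j=j_0$. The cycle runs as follows. All multipliers are one except in Proposition 4, and only the two indicated steps are scaled.

*Stage 1.* Loop along $u_2$, with a pause of three inner loops along $v_1$. **Scale at the exit step**, and call the resulting $\Gamma$ by the name $\Lambda_{j+1}$. The loop leaves $u_2$ at level $\Lambda_{j+1}$.

*Stage 2.* Loop along $u_3$. This gives $u_3$ the level $\Lambda_{j+1}$ too.

*Stage 3.* Loop along $v_2$. **Scale at the first step**, and call the resulting $\Gamma$ by the name $\ell_{j+1}$.

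*Stage 4.* Loop along $u_3$, with a pause. Its first inner loop is along $v_1$ and makes $K=\ell_{j+1}I$ on $V$. The remaining inner loops are those of Proposition 4 with $P=P_j$, and they define $\rho_{j+1}$. The outer loop leaves $u_3$ at level $\ell_{j+1}$.

The cycle has $8P_j+32$ steps, of which the 13th and the 21st are scaled. This defines the schedule.

**PROPOSITION 5.** *For every $j$, (21) holds and the leaks of cycle $j$ sum to at most $2^{-j}$.*

PROOF. We argue by induction on the steps. Assume (21) for the present cycle, and assume that the leaks incurred so far obey the stated bounds. Then $1/2\le\omega\le1$, and $|u_l-e_l|=O(2^{-j_0})$. Each outer loop multiplies $|z|$ by a factor $\asymp\epsilon^4$. Each inner loop multiplies its remainder by a factor between $\epsilon^8$ and $2\epsilon^8$. Below, $z$ denotes the remainder at the start of the cycle.

Since $\theta=0$, (4) gives $X_i\le1$ throughout. At the scaled step of Stage 1,
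$$\sigma_i\asymp\epsilon^{24}|z|,\qquad Y_i\asymp\epsilon^2|z|^2/\Lambda_j,\qquad Y_i\ge1/\omega\ge1.$$
By (5), $\Lambda_{j+1}=\sigma_i^2/(X_i+Y_i)\asymp\epsilon^{46}\Lambda_j$. At the scaled step of Stage 3, (5) and (14) give $\ell_{j+1}\le2\epsilon^{-2}\ell_j/\rho_j$. Therefore
$$\epsilon^{47}\le\Lambda_{j+1}/\Lambda_j\le\epsilon^{45},\qquad\ell_{j+1}/\ell_j\le\epsilon^{-6}/j\le1.\tag{22}$$

There are 16 outer leaks. Each involves a level at most $\Lambda_j$ and a target of length at least $\epsilon^{17}|z|$. By (20) and (21), their sum is at most
$$32\epsilon^{-34}4^{-j}\le2^{-j-1}.$$

There are $8P_j+16$ inner leaks, each involving a level at most $\ell_j$. With $y$ as in Definition 2, the weight $\hat\omega$ is at least $\epsilon^{47}\Lambda_j/(2|y|^2)$. Every inner target has length at least $\epsilon^{8(2P_j+1)}|y|$. The inner leaks therefore sum to at most
$$2(8P_j+16)\,\epsilon^{-32P_j-63}\,\ell_j/\Lambda_j\le\epsilon^{-40P_j}j^{-j/2}\le j^{-3j/10}\le2^{-j-1}.$$
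The bound on each leak uses only earlier steps, so the induction continues through the cycle.

It remains to check (21) for $j+1$. The first inequality follows from Proposition 4 and $P_j\ge4j$. The second follows from (22), because the cycle multiplies $|z|^2$ by at least $\epsilon^{33}$. For the third, (20) and (22) give
$$\ell_{j+1}/\Lambda_{j+1}\le\epsilon^{-53}j^{-1-j/2}\le j^{-0.9-j/2}\le(j+1)^{-(j+1)/2}.\qquad∎$$

It follows that $u_1,u_2,u_3$ and the outer carrier $c$ converge, and that during cycle $j$ they are within $O(2^{-j})=O(\epsilon_j)$ of their limits. Let $Q$ have as columns the limits of $u_1,u_2,u_3,e_4,e_5,c$. Put $H=QQ'$, so that $H=I+O(\bar\epsilon)$. The trajectory is nearly that of a quadratic with Hessian $H$, in the following sense.

**PROPOSITION 6.** *At every step $i$ of cycle $j$, $|q_i-Hp_i|=O(\epsilon_j)\sigma_i$.*

PROOF. We claim that $q_i/\sigma_i$, together with a suitable basis of the range of $C_i$, is within $O(\epsilon_j)$ of the columns of $Q$, up to order, signs and a rotation of $V$.

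In an outer loop along $u$, the vector $q_i/\sigma_i$ and the current unit vector of Proposition 3 are close to $\pm u_1$ and $\pm u$, in one order or the other. The other directions are untouched.

In an inner loop along $v$, the same holds with $\pm u_1$ and $\pm v$. The range also contains $c_+$, the unused one of $u_2,u_3$, and $\hat c-c_+$, whose direction is close to $u$. Its last direction lies in $V$ and is orthogonal to $K^{-1}v$. That direction is orthogonal to $v$ up to an angle $\epsilon$, either by Proposition 4 or because $v$ is an eigenvector.

At an exit step, $q_i/\sigma_i$ is close to $-u_1$. The range is spanned by $V$, $c_+$, $\hat c-c_+$ and the unused vector. This proves the claim.

The columns of $Q$ are orthonormal for the inner product $a'H^{-1}b$. In this inner product, (13) says that $Hp_i$ is orthogonal to the range of $C_i$ and has product $m_i\sigma_i^2$ with $q_i$. Since $m_i=1+O(\epsilon_j)$, the result follows. ∎

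PROOF OF THEOREM 4. *Separation of the points.* Call the steps of the outer loops *major*, counting the first step of a pause as the first step of its outer loop. Call the other steps of a pause *minor*. The size $\sigma_i$ of a major step is $\asymp\epsilon$ times that of the preceding major step, with $\epsilon$ taken from the cycle of the latter. The size of a minor step is $\asymp\epsilon^2$ times that of its predecessor. In particular, the minor steps of a pause have total size $O(\epsilon)$ times that of the next major step.

Define the *leader* of a block of consecutive steps to be its first major step, or its first step if it has no major one. Let the leader have size $\sigma$. For small $\bar\epsilon$, the other sizes in the block sum to at most $\sigma/100$. By Proposition 6, the displacement over the block has length between $0.9\sigma$ and $1.1\sigma$.

For a major step $i$, let $J_i=\{l:l>i\}$. For a minor step $i$, let $J_i=\{l:i<l\le b\}$, where $b$ is the next major step. Then
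$$|x_l-x_{i+1}|\le\sigma_i/50\quad(l\in J_i),\qquad|x_l-x_{i+1}|\ge0.9\sigma_i\quad(l\notin J_i).\tag{23}$$

*The function.* We add cutoff corrections to a quadratic, as in [7] and [8]. Here the supports are nested. Fix a smooth $\chi$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$. Put $r_i=q_i-Hp_i$, except that for the major step following a pause we add to this the vectors $r_l$ of the minor steps of that pause. In all cases $|r_i|=O(\epsilon_j)\sigma_i$. Define
$$F_i(x)=\chi\Big(\frac{x-x_{i+1}}{\sigma_i}\Big)r_i'(x-x_{i+1}),\qquad f(x)=g_0'x+\tfrac12x'Hx+\sum_iF_i(x).$$
The series converges in $C^1$, since $\sum\sigma_i<\infty$. By (23), $\nabla F_i(x_l)$ equals $r_i$ for $l\in J_i$ and vanishes otherwise. Hence $\nabla f(x_0)=g_0$ and $\nabla f(x_{l+1})-\nabla f(x_l)=q_l$. So $f$ has the prescribed gradients.

The Hessian of $F_i$ has norm $O(\epsilon_j)$ and is supported in the shell $\sigma_i/4\le|x-x_{i+1}|\le\sigma_i/2$. We check that these shells are disjoint. By (23), a point of shell $i$ is at distance between $\sigma_i/5$ and $\sigma_i/2$ from the set of iterates. If shells $i<l$ met, then $\sigma_i$ and $\sigma_l$ would agree within a factor $5/2$, and $|x_{l+1}-x_{i+1}|\le2\sigma_i$. Neither step could be the leader of the block $i,\dots,l$. The leader would lie between them and force $|x_{l+1}-x_{i+1}|\ge90\sigma_i$, a contradiction.

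Consequently the gradient of $\sum F_i$ has Lipschitz constant $O(\bar\epsilon)$, and $f\in\mathcal F$. If $\epsilon_j\to0$, the series of Hessians converges uniformly. In that case $f\in C^2$ and $\nabla^2f=I+O(\bar\epsilon)$. The iterates converge, and every $g_i$ has sixth coordinate one, so the limit is not stationary.

*The count.* Let step $k$ lie in cycle $j$, with $j$ large. Then $N(k)\le2j$ and $j\le k\le j^3$. Also $k\ge8\sum_{j_0\le l<j}P_l$, which is at least a constant times $j^2\log j/\log(1/\epsilon_j)$. Thus
$$N(k)^2\log k/k=O(\log(1/\epsilon_j)).$$
Taking $\epsilon_j=\bar\epsilon$ proves (a). For (b), choose $\bar\epsilon$ small in terms of $\xi$. Then let $\epsilon_j\to0$ so slowly that (20) holds and $\log(1/\epsilon_j)\le\inf_{k\ge j}h(k)$ for large $j$. Larger $n$ is handled as in Theorem 3. ∎

## 7. Conclusions

For the algorithm tested in [11], with exact line search and objectives in $\mathcal F$, the dependence on the schedule is as follows.

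(1) Scaling at all but finitely many iterations is safe.

(2) Scaling at $o(\sqrt{k/\log k})$ of the first $k$ iterations is safe. For $n\ge6$, the symbol $o$ cannot be replaced by $O$.

(3) For $n\ge3$, every periodic mixture of scaled and unscaled iterations is unsafe.

A linear change of variables gives $D_0=I$ in all the examples. In Theorem 4(b), the Hessian is then close, in relative terms, to a fixed matrix other than the identity.

The examples are worst cases, built for a schedule fixed in advance. They do not show that failure is common, and they do not cover rules such as those of [1], [3] and [9], which inspect the factor before applying it. Two questions remain open: whether a periodic schedule can fail on a $C^2$ function, and how many scalings may safely be omitted from the strategy of scaling always.

## References

1. Al-Baali, M., "Global and Superlinear Convergence of a Restricted Class of Self-Scaling Methods with Inexact Line Searches, for Convex Functions," *Comput. Optim. Appl.*, Vol. 9, pp. 191–203, 1998.
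2. Azagra, D., and Mudarra, C., "An Extension Theorem for Convex Functions of Class $C^{1,1}$ on Hilbert Spaces," *J. Math. Anal. Appl.*, Vol. 446, pp. 1167–1182, 2017.
3. Contreras, M., and Tapia, R. A., "Sizing the BFGS and DFP Updates: Numerical Study," *J. Optim. Theory Appl.*, Vol. 78, pp. 93–108, 1993.
4. Dixon, L. C. W., "Quasi-Newton Algorithms Generate Identical Points," *Math. Programming*, Vol. 2, pp. 383–387, 1972.
5. Jin, Q., Jiang, R., and Mokhtari, A., "Non-asymptotic Global Convergence Rates of BFGS with Exact Line Search," arXiv:2404.01267, 2024.
6. Lewis, A. S., and Zhang, S., "Nonsmoothness and a Variable Metric Method," *J. Optim. Theory Appl.*, Vol. 165, pp. 151–171, 2015.
7. Liu, B., Li, C., and Wen, Z., "The Minimum Q-Order of BFGS with Exact Line Search Is One," arXiv:2609.00596, 2026.
8. Liu, B., Wang, Z., Wen, Z., Yuan, Y., and Zhang, L., "On the Nonconvergence of the DFP Method," arXiv:2608.21708, 2026.
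9. Lukšan, L., "Computational Experience with Improved Variable Metric Methods for Unconstrained Minimization," *Kybernetika*, Vol. 26, pp. 415–431, 1990.
10. Nocedal, J., and Yuan, Y., "Analysis of a Self-Scaling Quasi-Newton Method," *Math. Programming*, Vol. 61, pp. 19–37, 1993.
11. Oren, S. S., "Self-Scaling Variable Metric (SSVM) Algorithms, Part II: Implementation and Experiments," *Management Science*, Vol. 20, pp. 863–874, 1974.
12. Oren, S. S., and Luenberger, D. G., "Self-Scaling Variable Metric (SSVM) Algorithms, Part I: Criteria and Sufficient Conditions for Scaling a Class of Algorithms," *Management Science*, Vol. 20, pp. 845–862, 1974.
13. Powell, M. J. D., "On the Convergence of the Variable Metric Algorithm," *J. Inst. Maths. Applics.*, Vol. 7, pp. 21–36, 1971.
14. Shanno, D. F., and Phua, K. H., "Matrix Conditioning and Nonlinear Optimization," *Math. Programming*, Vol. 14, pp. 149–160, 1978.
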